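\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{assum}{Assumption}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ps}{p_{\mathrm{safe}}}

\begin{document}

\title{Safety Verification and Control without the Curse of Dimensionality for Stable, Partially Observable Switched Gaussian Systems with Measured Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider maximizing the probability that a switched affine system with nondegenerate Gaussian noise remains safe, when the mode is measured but the continuous state is seen only through a noisy linear sensor. Fix the number of modes, the number of inputs, and a bound $\kappa$ on the open loop state covariance relative to the process noise. We give a randomized algorithm that computes the maximal safety probability to additive accuracy $\epsilon$, together with an $\epsilon$-optimal output feedback controller. Its cost, in real arithmetic operations and oracle calls, is polynomial jointly in the state dimension, the horizon, $1/\epsilon$, and the norms of the noise-normalized data. The safe sets and the state dependent switching probabilities need only be Borel measurable. The main step is to show that the information state of the safety problem, written as a density relative to a Kalman filter, forgets its past at a rate independent of the dimension. When switching does not depend on the continuous state, the degree of the polynomial is linear in $\kappa$, and an oracle lower bound shows that this order is optimal. When the mode is hidden, the problem is NP-hard already for two modes and $\kappa=2$.
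\end{abstract}

\section{Introduction}

A controller for a safety critical system usually acts on noisy and incomplete measurements. Two questions then arise: how large can the probability of remaining safe be made, and which controller achieves it? For fully observed stochastic hybrid systems, both are answered by a dynamic program with a multiplicative cost \cite{Abate08}, which can be solved to any accuracy on a grid \cite{Abate10}. Under partial observations, the dynamic program runs over an information state that accounts for the measurements and for the event that the system has been safe so far \cite{Ding13}, \cite{Lesser14}. Because of this event, the information state is not Gaussian even when the system is linear.

Lesser and Oishi \cite{Lesser17} developed convergent numerical methods for this problem, for switched affine dynamics with Gaussian noise. They represent information states on a grid or by Gaussian mixtures, and apply point-based value iteration (PBVI) \cite{Pineau06}. Their error bounds require a fine approximation of the safe set and a fine covering of the set of information states, and they put the reach of their methods at two or three continuous dimensions. Dimension remains a central obstacle in the field \cite{Lavaei22}. Methods based on barrier functions or chance constraints avoid grids (see \cite{Lavaei22} and, recently, \cite{Zhao26}), but they certify a particular controller without bounding its distance from the optimum.

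General methods of stochastic control do not close this gap. Random grids \cite{Rust97} avoid exponential dependence on the dimension only under very restrictive conditions \cite{Bray22}. For Gaussian transitions, the weighted mesh method of \cite{Belomestny24} has a cost bound that is polynomial in the horizon, with degree linear in the dimension. Sparse sampling \cite{Kearns02} and nested multilevel Monte Carlo \cite{Beck20}, \cite{Syed23} are insensitive to the dimension, but their cost is exponential in the horizon. The polynomial bound of \cite{Beck23} requires a fixed discount factor, which the safety problem does not have. For partially observable Markov decision processes (POMDPs), filter stability makes finite memory policies nearly optimal \cite{Kara22}, and quasi-polynomial planners are known for observable and for decodable models with finitely many states \cite{Golowich22}, \cite{Dobson26}. Applying these planners here would again require a grid.

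We show that for stable systems with a measured mode, neither the dimension $m$ nor the horizon $N$ causes exponential growth. Let $\kappa$ bound the open loop covariance and let $R$ bound the remaining data, both in units of the noise. Our main result, Theorem~\ref{thm:main}, solves the verification and synthesis problems to additive accuracy $\epsilon$ with
\[
(2mNR\kappa/\epsilon)^{O(1)}
\]
operations, where the exponent depends only on $\kappa$ and on the numbers of modes and inputs. No convexity or smoothness is asked of the safe sets or switching guards, which are accessed only by evaluation at points. To our knowledge, such a bound was not previously available even for the fully observed safety problem (Corollary~\ref{cor:ext}). The exponent is large, so this is a statement about complexity and not yet a practical solver. We also show that the exponent must grow with $\kappa$, and that measurement of the mode cannot be dropped.

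The proof has two parts. The first is a dimension-free forgetting theorem for the information state. The closest earlier result is that of Whiteley \cite{Whiteley17}, who proves dimension-free Wasserstein contraction of filters with log-concave likelihoods. Indicators of general safe sets and guards are not log-concave, and we use Gaussian hypercontractivity \cite{Nelson73} and its reverse form \cite{Borell82} instead. We combine them with a weighted norm in the manner of Hairer and Mattingly \cite{Hairer11}. For state independent switching we use an area argument, related to the exterior products of Atar and Zeitouni \cite{Atar97}.

The second part is a PBVI scheme whose information states are indexed by short strings of inputs, modes and sampled innovations. Input strings were used as abstract states of stable systems in \cite{Zamani14}, with a precision limited by the noise level. Including innovations in the strings removes that limit. Each backup uses a multilevel estimator of the type in \cite{Beck20}, \cite{Beck23}, over a block of logarithmic length. All backups in a block share their random numbers, so the scenario trees recombine and no covering of the information space is needed.

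Section~\ref{sec:background} states the model and the problem. Section~\ref{sec:reform} reformulates the information state and establishes forgetting. Section~\ref{sec:pbvi} presents the algorithm and the main theorem, and Section~\ref{sec:limits} gives the lower bounds. An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conc}. Proofs are collected in the Appendix.

\section{Background}\label{sec:background}

\subsection{Notation and Gaussian Inequalities}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the total variation norm of a signed measure, so that a probability measure has norm one. For a function, $\|f\|_p=(\int|f|^p)^{1/p}$, where the integral is taken against the Gaussian measure attached to $f$ in the context. We set $\langle\alpha,\sigma\rangle=\int\alpha\,d\sigma$. Logarithms are natural, and $c$ denotes an absolute constant that may change between occurrences.

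For $0<r<1$ and $Z\sim\sN(0,I_m)$, let $U_r\varphi(z)=\E\,\varphi(rz+\sqrt{1-r^2}\,Z)$. With respect to the standard Gaussian measure in any dimension,
\begin{align}
\|U_r\varphi\|_2&\le\|\varphi\|_{1+r^2},\label{eq:nelson}\\
\|U_r\varphi\|_{p'}&\ge\|\varphi\|_p
&&\text{if }\varphi\ge0,\quad p'<0<p<1,\quad r^2\le\tfrac{1-p}{1-p'},\label{eq:borell}\\
\|U_r\varphi\|_2&\le r\|\varphi\|_2&&\text{if $\varphi$ has mean zero}.\label{eq:gap}
\end{align}
Inequality \eqref{eq:nelson} is due to Nelson \cite{Nelson73}, and \eqref{eq:borell} to Borell \cite{Borell82}. Inequality \eqref{eq:gap} follows from the Hermite expansion.

\subsection{System Model}

Let $\sQ$ and $\sU$ be finite sets of modes and inputs. The hybrid state $s_n=(x_n,q_n)\in\RR^m\times\sQ$ and the output $y_n\in\RR^l$, $l\le m$, obey
\begin{equation}\label{eq:system}
\begin{aligned}
q_{n+1}&\sim T(\cdot\,|\,x_n,q_n,u_n),\\
x_{n+1}&=A(q_{n+1})x_n+g(q_{n+1},u_n)+v_n,\\
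y_{n+1}&=C(q_{n+1})x_{n+1}+w_{n+1}.
\end{aligned}
\end{equation}
These are the dynamics of \cite{Lesser17}, except that $T$ may be any Borel function of $x$. In particular, deterministic guards are allowed. The noises are independent centered Gaussians with fixed positive definite covariances. We choose coordinates in which $v_n\sim\sN(0,I_m)$ and $w_n\sim\sN(0,I_l)$. The initial state $x_0$ is independent of the noises and has law $\gamma_0=\sN(\mu_0,P_0)$, with $P_0\succeq0$. Let $R\ge1$ bound $\|\mu_0\|$, all $\|g(q,u)\|$, and all $\|C(q)\|$ in these coordinates.

\begin{assum}\label{ass:mode}
The mode is measured. That is, $q_0$ is known, and a policy $\pi$ selects $u_n$, possibly at random, from the past inputs and $(q_1,y_1,\dots,q_n,y_n)$.
\end{assum}

\begin{assum}\label{ass:stable}
A constant $\kappa\ge2$ is given such that, for every mode sequence, the matrices $\Pi_0=P_0$, $\Pi_{n+1}=A(q_{n+1})\Pi_nA(q_{n+1})^T+I$ satisfy $\Pi_n\preceq\kappa I$ for all $n$.
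\end{assum}

Both assumptions are in force unless stated otherwise. We fix
\begin{equation}\label{eq:rtau}
r=\sqrt{1-1/\kappa},\qquad \tau=\frac{1-r^2}{1+r^2}=\frac1{2\kappa-1},\qquad D=2|\sU||\sQ|.
\end{equation}
Some finite $\kappa$ exists whenever the matrices $A(q)$ are exponentially stable under arbitrary switching. A simple sufficient condition for Assumption~\ref{ass:stable} is that $P_0\preceq\kappa I$ and $\|A(q)\|\le r$ for all $q$, so $\kappa$ can be read as a time constant.

\subsection{Safety Problem}

Given $N\ge1$ and Borel sets $K_0,\dots,K_N\subseteq\RR^m\times\sQ$, define
\[
\ps(\pi)=\mathbb P^\pi[s_n\in K_n\text{ for }n=0,\dots,N],\qquad \ps^*=\sup_\pi\ps(\pi).
\]
For $n>N$ we set $K_n=\RR^m\times\sQ$.

\begin{prob}\label{prob}
Given $0<\epsilon<1$, find a number $\hat p$ and a policy $\hat\pi$ such that
\[
\hat p\le\ps(\hat\pi)\le\ps^*\le\hat p+\epsilon.
\]
\end{prob}

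We count as one operation an arithmetic operation, comparison or square root of real numbers, a draw of a standard normal or uniform variable, a membership test for $K_n$, or an evaluation of $T$. Rounding errors are not modeled.

\section{Reformulation Relative to a Kalman Filter}\label{sec:reform}

We split the information state into a Gaussian measure and a density relative to it. The Gaussian absorbs the high dimensional measurements. The density absorbs the safe sets and guards, and can be controlled independently of $m$.

\subsection{Information States and $\alpha$-Functions}

We use a reference probability \cite{Elliott95} under which the modes follow a kernel $\bar T$ that ignores $x$. There are two cases.
\begin{itemize}
\item \emph{Case A.} If $T$ does not depend on $x$, let $\bar T=T$ and $\lambda=1$.
\item \emph{Case B.} Otherwise, let $\bar T(q'|q,u)=1/|\sQ|$ and $\lambda=|\sQ|$.
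\end{itemize}
The \emph{weight} of a transition from $q$ to $q'$ under input $u$ at time $n$ is
\[
\psi(x)=\mathbf 1_{K_n}(x,q)\,\frac{T(q'|x,q,u)}{\bar T(q'|q,u)},
\]
where the ratio is read as one in Case A. For every $x$,
\begin{equation}\label{eq:weights}
0\le\psi(x)\le\lambda,\qquad \sum_{q'}\bar T(q'|q,u)\psi(x)\le1.
\end{equation}

A \emph{symbol} is a triple $(u,q',\xi)\in\sU\times\sQ\times\RR^l$, and a \emph{record} $\omega$ is a finite string of symbols. A symbol updates a Gaussian $\gamma=\sN(\hat x,P)$ by one Kalman step with normalized innovation $\xi$. With $A$, $g$, $C$ evaluated at $(q',u)$, and $\operatorname{chol}$ the lower triangular Cholesky factor,
\begin{equation}\label{eq:kalman}
\begin{gathered}
\bar x=A\hat x+g,\qquad \Sigma=APA^T+I,\qquad S=C\Sigma C^T+I,\qquad y=C\bar x+\operatorname{chol}(S)\xi,\\
\hat x'=\bar x+\Sigma C^TS^{-1}\operatorname{chol}(S)\xi,\qquad P'=(\Sigma^{-1}+C^TC)^{-1}.
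\end{gathered}
\end{equation}
Write $\bar\gamma=\sN(\bar x,\Sigma)$ and $\gamma'=\sN(\hat x',P')$, and define the backward kernel
\[
(Gf)(x')=\E[f(x)\mid Ax+g+v=x'],\qquad x\sim\gamma,\quad v\sim\sN(0,I)\text{ independent}.
\]
For a given starting Gaussian, \eqref{eq:kalman} is a causal bijection between records and strings of inputs, modes and outputs. A policy may therefore be regarded as a function of either.

\begin{definition}
An information state is a triple $\sigma=(q,\gamma,f)$, where $q\in\sQ$, $\gamma$ is obtained from $\gamma_0$ along some record (possibly empty), and $0\le f\in L^1(\gamma)$. Inside norms and pairings, $\sigma$ stands for the measure $f\gamma$, and scalars act on $f$. A symbol $(u,q',\xi)$ maps $\sigma$ to $(q',\gamma',G(\psi f))$. The composition of these maps along $\omega$ is $\Phi_\omega$, with the starting time left implicit.
\end{definition}

Under the \emph{reference law}, with expectation $\Eb^\pi$, the policy chooses $u$, the next mode is drawn from $\bar T$, and $\xi\sim\sN(0,I_l)$ is drawn independently. For a nonnegative measurable function $F$ of records of length $j$, let
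\begin{equation}\label{eq:nested}
\sE_jF=\max_{u_0}\sum_{q_1}\bar T(q_1|q,u_0)\,\E_{\xi_1}\cdots\max_{u_{j-1}}\sum_{q_j}\bar T(q_j|q_{j-1},u_{j-1})\,\E_{\xi_j}F=\sup_\pi\Eb^\pi F.
\end{equation}
The starting mode $q$ is always that of the information state being updated. The operator $\sE_j$ is monotone, subadditive and positively homogeneous. Hence $|\sE_jF-\sE_jF'|\le\sE_j|F-F'|$.

For a policy $\pi$ that starts at time $n$, its $\alpha$-function is $\alpha_n^\pi(x,q)=\mathbb P^\pi[s_i\in K_i\text{ for all }i\ge n\mid s_n=(x,q)]$. Following the representation in \cite{Lesser17}, let
\[
V_n(\sigma)=\sup_\pi\,\langle\alpha_n^\pi(\cdot,q),\sigma\rangle .
\]
Then $\ps^*=V_0(\sigma_0)$ for $\sigma_0=(q_0,\gamma_0,1)$, and $V_n(\sigma)=\|\sigma\|$ for $n>N$. The function $V_n$ is positively homogeneous. For two information states with the same mode, even if their Gaussians differ,
\begin{equation}\label{eq:lip}
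|V_n(\sigma)-V_n(\sigma')|\le\|\sigma-\sigma'\|.
\end{equation}

\begin{lem}\label{lem:dp}
Let $\sigma=(q,\gamma,f)$ be an information state at time $n$, and consider records $\omega$ of length $j$.
\begin{enumerate}
\item[(a)] Let $\nu_\omega$ be the Gaussian law of $(x_n,\dots,x_{n+j})$ given the outputs in \eqref{eq:kalman}, for the linear system with $x_n\sim\gamma$ and the inputs and modes of $\omega$ held fixed. Let $\psi_i$ be the weight at time $i$. Then $\Phi_\omega\sigma$ is the last marginal of the measure $f(x_n)\prod_{i=n}^{n+j-1}\psi_i(x_i)\,\nu_\omega$.
\item[(b)] For every policy and every bounded measurable $\varphi$,
\[
\int\E^\pi\Big[\varphi(\omega,x_{n+j})\prod_{i=n}^{n+j-1}\mathbf 1_{K_i}(s_i)\,\Big|\,s_n=(x,q)\Big]\sigma(dx)=\Eb^\pi\langle\varphi(\omega,\cdot),\Phi_\omega\sigma\rangle .
\]
On the left, $\omega$ is computed from the data of \eqref{eq:system} by starting \eqref{eq:kalman} at $\gamma$. In particular, $\sE_j\|\Phi_\omega\sigma\|\le\|\sigma\|$.
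\item[(c)] $V_n(\sigma)=\sE_j[V_{n+j}(\Phi_\omega\sigma)]$.
\end{enumerate}
\end{lem}

\subsection{Dimension-Free Forgetting}

Stability limits the correlation between consecutive states. This makes $G$ at least as smoothing as $U_r$.

\begin{lem}\label{lem:G}
In every update of an information state, $I\preceq\Sigma\preceq\kappa I$. The kernel $G$ preserves integrals and is a contraction from $L^p(\gamma)$ to $L^p(\bar\gamma)$ for $p\ge1$. Moreover,
\begin{enumerate}
\item[(a)] $\|Gf\|_2\le\|f\|_1^{\tau}\|f\|_2^{1-\tau}$;
\item[(b)] $\int(Gf)^{-\tau}d\bar\gamma\le(\int f^\tau d\gamma)^{-1}$ if $f\ge0$;
\item[(c)] $\|Gf\|_2\le r\|f\|_2$ if $\int f\,d\gamma=0$.
\end{enumerate}
\end{lem}

A first consequence is that the density stays bounded in $L^2$ on average, however many weights have been applied.

\begin{lem}\label{lem:reg}
Let $\sigma=(q,\gamma,f)$ with $\|\sigma\|\le1$, and let $f_j$ be the density of $\Phi_\omega\sigma$ after $j$ symbols. Then
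\[
\sE_j\|f_j\|_2\le\lambda^\kappa\,\|f\|_2^{(1-\tau)^j}.
\]
\end{lem}

The next theorem shows that, apart from a scalar factor, the initial density is forgotten. Set
\begin{equation}\label{eq:eta}
\eta=\frac1{8\kappa}\quad\text{in Case A},\qquad \eta=(2|\sQ|)^{-66\kappa^2}\quad\text{in Case B}.
\end{equation}

\begin{thm}\label{thm:forget}
Let $\sigma=(q,\gamma,f)$ with $f\in L^2(\gamma)$, and let $\sigma'=(q,\gamma,1)$. For every $k\ge1$,
\[
\sE_k\Big[\min_{z\in\RR}\|\Phi_\omega\sigma-z\,\Phi_\omega\sigma'\|\Big]\le4\sqrt\lambda\,\|f\|_2\,e^{-\eta k}.
\]
\end{thm}

The bound holds under every policy. It does not involve the dimension, the sensor matrices, or the geometry of the safe sets and guards.

\subsection{Restarted Information States}

We now remove the dependence on the initial Gaussian as well. For $0<\delta<1/2$ and a sufficiently large absolute constant $c_1$, define
\begin{equation}\label{eq:params}
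\begin{gathered}
\theta=\Big(\frac{\delta}{4\lambda^\kappa}\Big)^2,\qquad
k=\Big\lceil\frac1\eta\log\frac{16\lambda^{\kappa+1}}\delta\Big\rceil,\qquad
H=\frac{\lambda^k}\theta,\qquad \ell=\log\frac{2mR\kappa kH}\delta,\\
k_0=\lceil c_1\kappa\ell\rceil,\qquad L=k_0+k,\qquad t=\sqrt m+\sqrt{2\log(LH\lambda^L/\delta)} .
\end{gathered}
\end{equation}
Substituting \eqref{eq:eta} gives
\begin{equation}\label{eq:L}
\log\frac H\delta\le L\le c\,\chi\log\frac{2mR\kappa}\delta,\qquad
\chi=\begin{cases}\kappa&\text{in Case A},\\ (2|\sQ|)^{c\kappa^2}&\text{in Case B}.\end{cases}
\end{equation}

A record of length $L$ is \emph{regular} if all its innovations have norm at most $t$. An information state $(q,\gamma,f)$ is \emph{admissible} if its mass is at most one, $f\le H$, and $\gamma$ is either $\gamma_0$ or obtained from $\gamma_0$ along a regular record.

For a record $\omega$ of length $L$, define an information state $\Psi_\omega(\gamma)$ as follows. Update $\gamma$ by \eqref{eq:kalman} through the first $k_0$ symbols, attach the current mode and the density $1$, and apply $\Phi$ along the last $k$ symbols.

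\begin{lem}\label{lem:kalman}
If $\gamma$ is the Gaussian of an admissible information state and $\omega$ is regular, then
\[
\|\Psi_\omega(\gamma)-\Psi_\omega(\gamma_0)\|\le\lambda^k(2mR\kappa Lt)^c\,r^{k_0}.
\]
\end{lem}

\begin{definition}
The restarted information state of a regular record $\omega$ is
\[
\sigma^\circ(\omega)=\frac{\Psi_\omega(\gamma_0)}{\max\{\|\Psi_\omega(\gamma_0)\|,\theta\}}.
\]
For any other record of length $L$, $\sigma^\circ(\omega)=(q,\gamma_0,0)$, where $q$ is the last mode of $\omega$.
\end{definition}

The states $\sigma^\circ(\omega)$ and $\sigma_0$ are admissible.

\begin{thm}\label{thm:restart}
For every admissible $\sigma$ at any starting time,
\[
\sE_L\Big\|\,\Phi_\omega\sigma-\|\Phi_\omega\sigma\|\,\sigma^\circ(\omega)\Big\|\le4\delta .
\]
\end{thm}

Thus, after a block of logarithmic length, the information state is close to a scalar multiple of one that depends only on the record of that block.

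\section{Point-Based Solution in Polynomial Time}\label{sec:pbvi}

Theorem~\ref{thm:restart} lets all information states at the start of a block share the same successors. It remains to select polynomially many of these successors, and to keep sampling errors from being amplified from one block to the next.

\subsection{Sampling the Information States}

A tree with polynomially many innovations at each of $L$ stages would have superpolynomial size. Multilevel sampling \cite{Giles08} avoids this. The following lemma is a variant of the estimators in \cite{Beck20}, \cite{Beck23}. We prove it in the Appendix because we need its evaluation points to be independent of the integrand.

\begin{lem}\label{lem:mlmc}
Let $0<a<1$, and let $F(\omega,\zeta)\in[0,1]$ be a measurable function of a record of length $L$ and a standard Gaussian vector $\zeta$. There is an estimator of $\sE_L[\E_\zeta F]$ with mean absolute error at most $a$ that evaluates $F$ at no more than $32(7D)^{6L}a^{-5}$ random points. These points depend neither on $F$ nor on the starting mode.

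Given any proper prefix of a record, the same procedure estimates the $|\sU|$ quantities compared by the next maximum in \eqref{eq:nested}, with expected largest error at most $a$. All the estimates are positively homogeneous in $F$.
\end{lem}

Divide time into $B=\lceil(N+1)/L\rceil$ blocks of length $L$, indexed by $b=0,\dots,B-1$. For $b\ge1$, let $\sigma_b(\omega)$ be the restarted state at time $bL$ produced by a record $\omega$ of block $b-1$. Let $\sigma_0(\omega)=\sigma_0$ for all $\omega$. Define
\[
W_b(\omega,\omega')=\|\Phi_{\omega'}\sigma_b(\omega)\|,\qquad \bar H=H\lambda^L,\qquad a=\frac{\delta}{2\bar H^2D^L}.
\]
By Lemma~\ref{lem:dp},
\begin{equation}\label{eq:W}
0\le W_b\le\bar H,\qquad \sE_L[W_b(\omega,\cdot)]\le1 .
\end{equation}
For each block, independently, draw the random numbers of Lemma~\ref{lem:mlmc} once and store them. Let $\Omega_b$ be the resulting list of records. The sampled information states at time $(b+1)L$ are $\sigma_{b+1}(\omega')$, $\omega'\in\Omega_b$. Each is represented by its record alone.

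\subsection{Backups and Control}

Let $b\ge1$ and let $\omega$ be regular. By Lemma~\ref{lem:dp}(a), the masses $z_b(\omega)=\|\Psi_\omega(\gamma_0)\|$ and $\|\Phi_{\omega'}\Psi_\omega(\gamma_0)\|$ are expectations of products of $k$ and $k+L$ weights along explicit Gaussian paths. Generating these paths from a standard Gaussian vector $\zeta$, we can write
\[
W_b(\omega,\omega')=\frac{\E_\zeta\,Y_b(\omega,\omega',\zeta)}{\max\{z_b(\omega),\theta\}},\qquad 0\le Y_b\le\lambda^{k+L},
\]
where one evaluation of $Y_b$ takes $O(Lm^3)$ operations. Let $\hat z_b(\omega)$ be the Monte Carlo estimate of $z_b(\omega)$ from $\lceil a^{-2}\rceil$ further independent Gaussian vectors, also stored and shared by all $\omega$. For $b=0$, use $\sigma_0$ in place of $\Psi_\omega(\gamma_0)$ and put $\hat z_0=z_0=1$.

Set $\hat V_B\equiv1$. For $b=B-1,\dots,0$, define $\hat V_b(\omega)$ by the following \emph{backup}. Apply the estimator of Lemma~\ref{lem:mlmc}, with the stored random numbers of block $b$, to
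\begin{equation}\label{eq:F}
F_{b,\omega}(\omega',\zeta)=\frac{Y_b(\omega,\omega',\zeta)\,\hat V_{b+1}(\omega')}{\max\{\hat z_b(\omega),\theta\}}\in[0,\bar H],
\end{equation}
and clip the result to $[0,1]$. If $b\ge1$ and $\omega$ is not regular, put $F_{b,\omega}=0$ instead.

This defines $\hat V_b$ at every record, yet a backup reads $\hat V_{b+1}$ only on $\Omega_b$. The algorithm therefore tabulates $\hat V_{b+1}$ on $\Omega_b$, backwards in $b$, and ends with the number $\hat V_0$. Afterwards, any $\hat V_b$ can be evaluated at a new record by a single backup.

The policy $\hat\pi$ enters block $b$ holding the record $\omega$ of the previous block. It starts \eqref{eq:kalman} at the Gaussian of $\sigma_b(\omega)$ and converts each measured output to an innovation, which builds the record $\omega'$ of the current block. At each step it applies Lemma~\ref{lem:mlmc} to $F_{b,\omega}$ and the current prefix of $\omega'$, with fresh random numbers, and uses the first input with the largest estimate. The values of $\hat V_{b+1}$ needed for this are obtained by backups from the stored tables.

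\begin{thm}\label{thm:pbvi}
With expectations taken over the stored random numbers,
\[
\E|\hat V_0-\ps^*|\le6(N+1)\delta,\qquad \E[\ps^*-\ps(\hat\pi)]\le12(N+1)\delta .
\]
The tables are computed in at most $(N+1)m^3D^{cL}$ operations, and $\hat\pi$ uses at most $m^3D^{cL}$ operations per time step.
\end{thm}

\subsection{Complexity of the Safety Problem}

Since $L$ is logarithmic, Theorem~\ref{thm:pbvi} yields our main result.

\begin{thm}\label{thm:main}
Let system \eqref{eq:system} satisfy Assumptions~\ref{ass:mode} and~\ref{ass:stable}, with arbitrary Borel $T$ and $K_0,\dots,K_N$, and let $0<\epsilon,\beta<1$. A randomized algorithm solves Problem~\ref{prob}, with probability at least $1-\beta$, in at most
\[
\Big(\frac{2mNR\kappa}{\epsilon}\Big)^{c\,\chi\log(2|\sU||\sQ|)}\log^2\frac2\beta
\]
operations. Here $\chi=\kappa$ if $T$ does not depend on $x$, and $\chi=(2|\sQ|)^{c\kappa^2}$ in general. The same bound, without the factor involving $\beta$, holds for the work of the policy at each time step.
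\end{thm}

Two related problems reduce to this one.

\begin{cor}\label{cor:ext}
Under the same assumptions, Theorem~\ref{thm:main} extends to the following problems.
\begin{enumerate}
\item[(a)] Maximizing the probability of reaching a Borel target set by time $N$ while remaining safe beforehand. The target is given by membership tests, and $\chi$ takes its general value.
\item[(b)] The safety problem with $x_n$ fully observed and $x_0=\mu_0$, provided that $\sum_{q'}|T(q'|x,q,u)-T(q'|x',q,u)|\le R\|x-x'\|$ for all $x,x',q,u$.
\end{enumerate}
\end{cor}

\section{Limits of Tractability}\label{sec:limits}

We first show that the exponent must grow with the stability constant when safe sets are given by membership tests.

\begin{thm}\label{thm:oracle}
Let $\kappa\ge2$, let $M\ge2$ be an integer, and let $R\ge(\kappa M)^8$. There is a system with one mode, $M$ inputs, constants $\kappa$ and $R$, and $m=N=\lfloor\frac\kappa2\log R\rfloor$, with the following property. Any randomized algorithm that, for all convex safe sets, estimates $\ps^*$ within $1/4$ with probability at least $3/4$ needs at least $R^{(\kappa/4)\log M}$ membership tests in the worst case.
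\end{thm}

For these systems $mNR\kappa\le R^c$. Hence the worst case exponent $\kappa\log D$ in Case A of Theorem~\ref{thm:main} is optimal up to an absolute factor. We make no such claim for Case B.

The next result shows that stability alone does not make the problem tractable.

\begin{thm}\label{thm:hidden}
Suppose that the policy sees the outputs $y_n$ but not the modes. Then approximating $\ps^*$ within $\epsilon$ is NP-hard. This holds with two modes drawn independently and uniformly at each step, four inputs, $\kappa=2$, safe sets with polynomial time membership tests, and $m$, $N$, $R$, $1/\epsilon$ bounded by a polynomial in the size of the instance.
\end{thm}

\section{Example}\label{sec:example}

Consider a building with $m$ rooms and one boiler, which extends the single room benchmark of \cite{Abate08}, \cite{Lesser17}:
\[
x_{n+1}=\big((1-b_0)I-\mathcal L\big)x_n+q_{n+1}h+b_0x_a\mathbf 1+v_n .
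\]
Here $b_0$ is the rate of heat loss, $x_a$ is the ambient temperature, and $h$ lists the heating rates. The symmetric matrix $\mathcal L$, with $0\preceq\mathcal L\preceq(1-b_0)I$, describes heat exchange between rooms. The boiler state $q_n\in\{0,1\}$ is measured and responds randomly to an on/off command. Any subset of the rooms may carry noisy thermometers.

Suppose that the process noise has covariance $v^2I$, that the initial covariance is at most $31v^2I$, and that $b_0=0.0167$ as in \cite{Lesser17}. Since $(1-b_0)^2<1-1/31$, Assumption~\ref{ass:stable} holds with $\kappa=31$ for every $m$ and every floor plan. With fixed noise levels and bounded data per room, $R=O(\sqrt m)$.

Theorem~\ref{thm:main} then gives a cost polynomial in $m$, $N$ and $1/\epsilon$. This covers nonconvex requirements, such as keeping at least nine tenths of the rooms in a comfort band. Through Case B it also covers a cutoff that stops the boiler when any room overheats. By comparison, a grid with just two cells per room has $2^m$ cells. The degree of our polynomial is too large for direct use at this value of $\kappa$, and we report no numerical experiments.

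\section{Conclusion}\label{sec:conc}

For switched affine Gaussian systems with a measured mode, a fixed stability constant, and fixed numbers of modes and inputs, safety verification and output feedback synthesis to additive accuracy $\epsilon$ have randomized cost polynomial in the dimension, the horizon, the size of the data and $1/\epsilon$. Conditioning on past safety and on state dependent switching destroys the Gaussian form of the information state, but its effect fades at a rate that does not depend on the dimension. Hidden modes make the problem NP-hard, and in the oracle model the exponent must grow at least linearly with the stability constant.

Several questions remain. We do not know the correct dependence of the exponent on $\kappa$ when switching depends on the continuous state. Our guarantee is additive, so very small failure probabilities are expensive to resolve. Finally, a practical method would need to choose the block length and the sampled records adaptively.

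\appendix

We use the following inequalities repeatedly. By \eqref{eq:weights}, $\sum_{q'}\bar T(q'|q,u)\psi^2\le\lambda$. Also $\E_\xi\gamma'=\bar\gamma$, since averaging a posterior over the output gives the prior. By Jensen's inequality, for a fixed function $\varphi$ and $q'\sim\bar T(\cdot|q,u)$,
\begin{equation}\label{eq:avg}
\E_{q'}\|\psi\varphi\|_1\le\|\varphi\|_1,\qquad
\E_{q'}\|\psi\varphi\|_2\le\sqrt\lambda\,\|\varphi\|_2,\qquad
\E_\xi\|\varphi\|_{L^p(\gamma')}\le\|\varphi\|_{L^p(\bar\gamma)}\quad(p=1,2).
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:dp}]
Fix the inputs and modes. In the linear Gaussian system, given $x_{i+1}$ and the outputs up to time $i$, the state $x_i$ is independent of all later states and outputs. Thus $\nu_\omega$ is the law of the backward Markov chain that starts from the final Gaussian and moves by the successive kernels $G$. Integrating out $x_n,x_{n+1},\dots$ in turn proves (a).

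For (b), consider the contribution of one string of inputs and modes to the left side. It is an integral over the linear Gaussian system, in which $\varphi$ is multiplied by $f(x_n)$, by the probabilities with which the policy selects these inputs, and by the factors $\mathbf 1_{K_i}T=\bar T\psi_i$. The policy probabilities depend on the continuous variables only through the outputs. Condition on the outputs and use (a). In the linear Gaussian system the normalized innovations are independent standard Gaussians, so summing over strings gives the right side.

By (b) with $\varphi=1$, $V_n(\sigma)=\sE_i\|\Phi_\omega\sigma\|$ whenever $n+i>N$. Taking $i\ge j$ and splitting \eqref{eq:nested} after $j$ symbols gives (c).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:G}]
Since $P'\preceq\Sigma$ in \eqref{eq:kalman}, induction along the record from $\gamma_0$ bounds each $\Sigma$ by the corresponding $\Pi_n$. Hence $I\preceq\Sigma\preceq\kappa I$. The kernel $G$ is a conditional expectation, so it preserves integrals and is a contraction.

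Write $x=\hat x+P^{1/2}X$ and $x'=\bar x+\Sigma^{1/2}X'$, with $X$, $X'$ jointly Gaussian and each standard. Their cross covariance $O=P^{1/2}A^T\Sigma^{-1/2}$ satisfies $O^TO=I-\Sigma^{-1}\preceq r^2I$. In these coordinates, $G$ is the operator
\[
\Gamma_O\varphi(z)=\E\,\varphi\big(Oz+(I-OO^T)^{1/2}Z\big).
\]
Comparing means and covariances shows that $\Gamma_O=\Gamma_{O/r}U_r$. The operator $\Gamma_{O/r}$ is Markov and preserves the standard Gaussian measure. By Jensen's inequality, $\int\phi(\Gamma_O\varphi)\le\int\phi(U_r\varphi)$ for convex $\phi$.

Take $\phi(z)=z^2$. Then (c) follows from \eqref{eq:gap}. Part (a) follows from \eqref{eq:nelson} and H\"older's inequality, because $1/(1+r^2)=\tau+(1-\tau)/2$. For (b), take $\phi(z)=z^{-\tau}$ and apply \eqref{eq:borell} with $p=\tau$ and $p'=-\tau$, noting that $(1-\tau)/(1+\tau)=r^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:reg}]
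Fix a policy and let $e_j=\Eb^\pi\|f_j\|_2$. By \eqref{eq:avg}, Lemma~\ref{lem:G}(a) and H\"older's inequality,
\[
e_{j+1}\le\big(\Eb^\pi\|\psi f_j\|_1\big)^\tau\big(\Eb^\pi\|\psi f_j\|_2\big)^{1-\tau}\le(\sqrt\lambda\,e_j)^{1-\tau}.
\]
Iterate, and use $\frac12\sum_{i\ge1}(1-\tau)^i=\kappa-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:forget}]
Fix a policy and count time from the start of the record. After $j$ symbols, the two information states have a common Gaussian $\gamma_j$ and densities $f_j$ and $h_j$, where $f_0=f$ and $h_0=1$. Let $\sF_j$ be generated by these $j$ symbols together with the input and mode of the next one. The next weight $\psi_j$ and kernel $G_j$ are $\sF_j$-measurable.

Put $\tilde f_j=\psi_jf_j$ and $\tilde h_j=\psi_jh_j$. Both are advanced by the same random linear map $\sM\varphi=\psi_{j+1}G_j\varphi$. Write $\E_j$ for reference expectation given $\sF_j$. By \eqref{eq:avg}, for an $\sF_j$-measurable function $\varphi$,
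\begin{equation}\label{eq:M}
\E_j\|\sM\varphi\|_1\le\|G_j\varphi\|_1,\qquad \E_j\|\sM\varphi\|_2\le\sqrt\lambda\,\|G_j\varphi\|_2 .
\end{equation}
We will choose a norm with $\|\cdot\|_1\le\|\cdot\|_*\le2\|\cdot\|_2$ for which
\begin{equation}\label{eq:potential}
\Xi_j=\Big(\|\tilde h_j\|_*\,\min_{z\in\RR}\|\tilde f_j-z\tilde h_j\|_*\Big)^{1/2}
\quad\text{satisfies}\quad \E_j\Xi_{j+1}\le e^{-2\eta}\,\Xi_j .
\end{equation}
If $\tilde f_j$ and $\tilde h_j$ are linearly dependent, both sides vanish. We therefore assume that they are independent.

\emph{Step 1: Case A.} Take $\|\cdot\|_*=\|\cdot\|_2$. Then $\Xi_j^2$ is the area of the parallelogram spanned by $\tilde f_j$ and $\tilde h_j$. Their plane contains a nonzero $\varphi$ of mean zero. Choose $\varphi'$ in the plane, orthogonal to $\varphi$, so that the change of basis to $(\varphi,\varphi')$ has determinant one. Such a change preserves areas both before and after applying $\sM$. Thus $\Xi_j^2=\|\varphi\|_2\|\varphi'\|_2$ and $\Xi_{j+1}^2\le\|\sM\varphi\|_2\|\sM\varphi'\|_2$. The Cauchy--Schwarz inequality, \eqref{eq:M} and Lemma~\ref{lem:G}(c) give
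\[
\E_j\Xi_{j+1}\le\sqrt r\,\Xi_j\le e^{-1/(4\kappa)}\,\Xi_j .
\]

\emph{Step 2: the norm in Case B.} Set
\[
\Lambda=16(2\sqrt\lambda)^{1/\tau},\qquad s=\Lambda^{-8/\tau},\qquad \rho=\frac{s}{8\sqrt\lambda\,\Lambda},\qquad \eta_1=\frac{\rho\Lambda}{16}=\frac s{128\sqrt\lambda},
\]
and let $\|\varphi\|_*=\|\varphi\|_1+\rho\|\varphi\|_2$. Since $\Lambda\le(2\lambda)^{4\kappa}$ and $8/\tau\le16\kappa$, we have $\eta_1\ge2\eta$. Lemma~\ref{lem:G}(a) implies
\[
\sqrt\lambda\,\|G_j\varphi\|_2\le\tfrac12\|\varphi\|_2+\tfrac\Lambda{16}\|\varphi\|_1,
\]
as one sees by treating $\|\varphi\|_2\ge\frac\Lambda{16}\|\varphi\|_1$ and the opposite case separately. Hence, by \eqref{eq:M},
\begin{equation}\label{eq:drift}
\E_j\|\sM\varphi\|_*\le(1+\eta_1)\|\varphi\|_1+\tfrac\rho2\|\varphi\|_2\le(1+\eta_1)\|\varphi\|_* .
\end{equation}
Call $\varphi$ \emph{flat} if $\|\varphi\|_2\le\Lambda\|\varphi\|_1$. If $\varphi$ is not flat, then $4\eta_1\|\varphi\|_1\le\frac\rho4\|\varphi\|_2$. Since $3\eta_1\le1/4$, the first inequality in \eqref{eq:drift} then gives
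\begin{equation}\label{eq:peaked}
\E_j\|\sM\varphi\|_*\le(1-3\eta_1)\|\varphi\|_* .
\end{equation}

\emph{Step 3: cancellation between flat functions.} Let $\varphi$ and $h\ge0$ be flat and nonzero. We claim that for some $\sF_j$-measurable scalar $z$,
\begin{equation}\label{eq:cancel}
\E_j\|\sM(\varphi-zh)\|_*\le(1-3\eta_1)\|\varphi\|_* .
\end{equation}
By scaling and a change of sign, assume that $\|\varphi\|_1=\|h\|_1=1$ and $\|\varphi^+\|_1\ge1/2$. H\"older's inequality gives
\[
\|\varphi^+\|_1^{2-\tau}\le\|\varphi^+\|_2^{2(1-\tau)}\int(\varphi^+)^\tau ,
\]
so $\int(\varphi^+)^\tau\ge(2\Lambda)^{-2}$. Writing $G=G_j$, Lemma~\ref{lem:G}(b) yields $\int(G\varphi^+)^{-\tau}d\bar\gamma\le(2\Lambda)^2$. Also $\int(Gh)^\tau d\bar\gamma\le1$. For the set $E=\{s\,Gh>G\varphi^+\}$, the Cauchy--Schwarz inequality therefore gives
\[
\bar\gamma(E)\le\int\Big(\frac{s\,Gh}{G\varphi^+}\Big)^{\tau/2}d\bar\gamma\le2\Lambda s^{\tau/2}=2\Lambda^{-3}.
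\]
As $\|Gh\|_2\le\Lambda$ and $\Lambda\ge32$, it follows that $\int_Es\,Gh\,d\bar\gamma\le s\sqrt{2/\Lambda}\le s/4$. Consequently,
\[
\|G(\varphi-sh)\|_1\le\|\varphi^-\|_1+\|G\varphi^+-s\,Gh\|_1
=1-s+2\int(s\,Gh-G\varphi^+)^+d\bar\gamma\le1-\frac s2 .
\]
Moreover, $\|G(\varphi-sh)\|_2\le2\Lambda$. By \eqref{eq:M},
\[
\E_j\|\sM(\varphi-sh)\|_*\le1-\frac s2+2\rho\sqrt\lambda\,\Lambda=1-\frac s4\le1-3\eta_1 .
\]
Since $\|\varphi\|_*\ge1$, this proves \eqref{eq:cancel}.

Now let $h=\tilde h_j$, and let $\varphi$ be a function $\tilde f_j-z\tilde h_j$ attaining the minimum in $\Xi_j$. For every scalar $z'$ we have $\Xi_{j+1}^2\le\|\sM h\|_*\|\sM(\varphi-z'h)\|_*$. If $h$ or $\varphi$ is not flat, take $z'=0$ and apply \eqref{eq:peaked} to that function. If both are flat, apply \eqref{eq:cancel}. In either case, bound the other factor by \eqref{eq:drift}. By the Cauchy--Schwarz inequality,
\[
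\E_j\Xi_{j+1}\le\sqrt{(1+\eta_1)(1-3\eta_1)}\;\Xi_j\le(1-\eta_1)\,\Xi_j .
\]
This proves \eqref{eq:potential} in Case B.

\emph{Step 4: conclusion.} Suppose first that $f\le M$ for a constant $M$. Then $0\le\tilde f_j\le M\tilde h_j$. The quantity $\min_z\|\tilde f_j-z\tilde h_j\|_1$ is thus bounded both by $M\|\tilde h_j\|_*$ and by $\min_z\|\tilde f_j-z\tilde h_j\|_*$, and hence by $\sqrt M\,\Xi_j$. By \eqref{eq:avg}, $\Eb^\pi\Xi_0\le2(\lambda\|f\|_2)^{1/2}$. The remainder of the $k$th update does not increase expected $L^1$ norms, so
\[
\Eb^\pi\min_z\|f_k-zh_k\|_1\le\sqrt M\;\Eb^\pi\Xi_{k-1}\le3(\lambda M\|f\|_2)^{1/2}e^{-2\eta k}.
\]
For general $f\ne0$, apply this to $\min\{f,M\}$. The remainder $(f-M)^+$ has mass at most $\|f\|_2^2/M$, and its expected mass does not increase under updates. Choosing $M=\|f\|_2e^{2\eta k}$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:kalman}]
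Write $\mathsf p$ for any quantity bounded by $(2mR\kappa Lt)^c$. In this proof, primes mark the recursion started at $\gamma_0$, and unprimed quantities refer to the recursion started at $\gamma$. Both use the symbols of $\omega$.

Assumption~\ref{ass:stable} gives $A(q_{i+1})\Pi_iA(q_{i+1})^T=\Pi_{i+1}-I\preceq r^2\Pi_{i+1}$. Iterating from $\Pi_1\succeq I$ shows that
\begin{equation}\label{eq:products}
\text{every product of $j$ matrices $A(q)$ has norm at most }\sqrt\kappa\,r^j .
\end{equation}

Suppose that $\Sigma_j\preceq(1+s)\Sigma_j'$ for some $s\ge0$. The formula for the posterior covariance gives $P_j\preceq(1+s)P_j'$, and hence
\[
\Sigma_{j+1}\preceq\Sigma_{j+1}'+s(\Sigma_{j+1}'-I)\preceq(1+sr^2)\Sigma_{j+1}' .
\]
At $j=1$ we may take $s=\kappa-1=\kappa r^2$. Exchanging the two recursions as well, we obtain $\|\Sigma_j-\Sigma_j'\|\le\kappa^2r^{2j}$.

On the convex set $I\preceq S\preceq\mathsf pI$, inversion and Cholesky factorization are $\mathsf p$-Lipschitz. For the latter, let $X=\operatorname{chol}(S)$ and differentiate to get $X^{-1}(dS)X^{-T}=X^{-1}dX+(X^{-1}dX)^T$. Since $X^{-1}dX$ is triangular and $\|X^{-1}\|\le1$, its Frobenius norm is at most that of $dS$. Thus the matrices multiplying $\xi$ in \eqref{eq:kalman} have norm at most $\mathsf p$, and at step $j$ they differ between the two recursions by at most $\mathsf p\,r^{2j}$.

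Each mean is updated by multiplying by $A$, adding $g$, and adding such a matrix times an innovation of norm at most $t$. By \eqref{eq:products}, the mean of $\gamma$ and all later means and outputs have norm at most $\mathsf p$. Subtracting the two recursions and using \eqref{eq:products} again,
\[
\|\hat x_j-\hat x_j'\|\le\mathsf p\,r^j+\sum_{i=1}^j\mathsf p\,r^{j-i}r^{2i}\le\mathsf p\,r^j .
\]
The same bound follows for $\|\bar x_j-\bar x_j'\|$ and $\|y_j-y_j'\|$.

By Lemma~\ref{lem:dp}(a), $\Psi_\omega(\gamma)$ and $\Psi_\omega(\gamma_0)$ are marginals of Gaussian laws $\nu$ and $\nu'$ of $(x_{k_0},\dots,x_L)$, each multiplied by the same product of $k$ weights. That product is at most $\lambda^k$, so it suffices to show $\|\nu-\nu'\|\le\mathsf p\,r^{k_0}$. Up to a constant, minus twice the log-density of $\nu$ is
\[
(x_{k_0}-\bar x_{k_0})^T\Sigma_{k_0}^{-1}(x_{k_0}-\bar x_{k_0})+\sum_{j=k_0+1}^L\|x_j-A_jx_{j-1}-g_j\|^2+\sum_{j=k_0}^L\|y_j-C_jx_j\|^2 .
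\]
Write this as $x^TJx-2e^Tx$ plus a constant. The preceding estimates show that $J$, $J'$, $e$, $e'$ have norm at most $\mathsf p$, and that $\|J-J'\|+\|e-e'\|\le\mathsf p\,r^{k_0}$.

Deleting the last sum can only increase the covariance $J^{-1}$, and the resulting covariance has diagonal blocks at most $\kappa I$. Hence $\|J^{-1}\|,\|J'^{-1}\|\le\mathsf p$. The covariances, and the means $\mu=J^{-1}e$ and $\mu'=J'^{-1}e'$, therefore differ by at most $\mathsf p\,r^{k_0}$. The sum of the two relative entropies between $\nu$ and $\nu'$ is
\[
\tfrac12\operatorname{tr}\big[(J'-J)(J^{-1}-J'^{-1})\big]+\tfrac12(\mu-\mu')^T(J+J')(\mu-\mu')\le\mathsf p\,r^{2k_0}.
\]
Pinsker's inequality gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:restart}]
By \eqref{eq:params}, $\log(2mR\kappa Lt)\le c(\ell+\log c_1)$. Both $r^{k_0}$ and $(1-\tau)^{k_0}$ are at most $e^{-c_1\ell/2}$. A sufficiently large absolute $c_1$ therefore ensures
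\begin{equation}\label{eq:burn}
H^{(1-\tau)^{k_0}}\le2,\qquad 2H(2mR\kappa Lt)^c\,r^{k_0}\le\delta,
\end{equation}
where $c$ is the constant of Lemma~\ref{lem:kalman}.

For a nonnegative measure $\mu$, write $[\mu]=\mu/\max\{\|\mu\|,\theta\}$. Then $\|[\mu]\|\le1$ and $\|[\mu]-[\mu']\|\le2\|\mu-\mu'\|/\theta$. Moreover,
\begin{equation}\label{eq:match}
\big\|\mu-\|\mu\|[\mu']\big\|\le2\min_z\|\mu-z\mu'\|+\|\mu\|\,\mathbf 1\{\|\mu'\|<\theta\}.
\end{equation}
This is immediate if $\mu'=0$. Otherwise, replacing a minimizing $z$ by $\|\mu\|/\|\mu'\|$ costs $\big|\|\mu\|-z\|\mu'\|\big|\le\|\mu-z\mu'\|$. Replacing $\mu'/\|\mu'\|$ by $[\mu']$ then costs at most the last term.

Let $\gamma$ be the Gaussian of $\sigma$. Fix a policy, and put $\mu=\Phi_\omega\sigma$ and $\mu'=\Psi_\omega(\gamma)$. Condition on the first $k_0$ symbols, and let $f$ be the density reached from $\sigma$ at that time. Then $\mu$ and $\mu'$ arise from the densities $f$ and $1$ over a common Gaussian. By Theorem~\ref{thm:forget}, the first term of \eqref{eq:match} has conditional expectation at most $8\sqrt\lambda\|f\|_2e^{-\eta k}$. Splitting $f$ at the level $M=\|f\|_2/\sqrt\theta$, the second has conditional expectation at most $M\theta+\|f\|_2^2/M=2\sqrt\theta\|f\|_2$ (it is zero if $f=0$). By Lemma~\ref{lem:reg} and \eqref{eq:burn}, $\Eb^\pi\|f\|_2\le2\lambda^\kappa$. Thus
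\[
\Eb^\pi\big\|\mu-\|\mu\|[\mu']\big\|\le2\lambda^\kappa\big(8\sqrt\lambda\,e^{-\eta k}+2\sqrt\theta\big)\le2\delta .
\]

It remains to replace $[\mu']$ by $\sigma^\circ(\omega)$. On regular records they differ by at most $\delta$, by Lemma~\ref{lem:kalman} and \eqref{eq:burn}. Since $\Eb^\pi\|\mu\|\le1$, these records contribute at most $\delta$. On other records they differ by at most one, and $\|\mu\|\le H\lambda^L$. By Gaussian concentration, those records have reference probability at most $Le^{-(t-\sqrt m)^2/2}=\delta/(H\lambda^L)$. They therefore contribute at most $\delta$ as well.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:mlmc}]
For a prefix $\omega$ with $j$ symbols missing and current mode $q$, define $v_0(\omega)=\E_\zeta F(\omega,\zeta)$ and
\[
Q_j(\omega,u)=\sum_{q'}\bar T(q'|q,u)\,\E_\xi\,v_{j-1}(\omega,(u,q',\xi)),\qquad v_j(\omega)=\max_uQ_j(\omega,u).
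\]
We construct estimators $Z_{j,n}$ of $v_j$ at levels $n\ge-1$. Put $Z_{j,-1}=0$. For $n\ge0$, let $Z_{0,n}(\omega)$ average $16^n$ independent samples of $F(\omega,\zeta)$. For $j\ge1$, let $Z_{j,n}=\max_u\hat Q_{j,n}(\cdot,u)$, where
\[
\hat Q_{j,n}(\omega,u)=\sum_{q'}\bar T(q'|q,u)\sum_{i=0}^n\frac1{16^{n-i}}\sum_{s=1}^{16^{n-i}}\big(Z_{j-1,i}-Z_{j-1,i-1}\big)\big(\omega,(u,q',\xi^{u,q',i,s})\big).
\]
Each summand uses a fresh innovation, shared by its two terms, and fresh copies of the two estimators. All inputs and modes are expanded, even those with zero coefficient. The evaluation points therefore do not depend on $F$ or on the starting mode. Positive homogeneity is clear.

Let $e_{j,n}$ be the supremum over prefixes of the root mean square error of $Z_{j,n}$. We show that $e_{j,n}\le(7|\sU|)^j2^{-n}$. This holds for $n=-1$ and for $j=0$. The mean of $\hat Q_{j,n}$ telescopes, so its bias is at most $e_{j-1,n}$. A summand at level $i$ has root mean square at most $e_{j-1,i}+e_{j-1,i-1}$. By induction, the root mean square error of $\hat Q_{j,n}(\omega,u)$ is at most
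\[
e_{j-1,n}+\sum_{i=0}^n4^{i-n}(e_{j-1,i}+e_{j-1,i-1})\le(7|\sU|)^{j-1}2^{-n}\Big(1+3\sum_{i=0}^n2^{i-n}\Big)\le7(7|\sU|)^{j-1}2^{-n}.
\]
Summing over $u$ bounds the root mean square of $\max_u|\hat Q_{j,n}-Q_j|$, and hence $e_{j,n}$, by $(7|\sU|)^j2^{-n}$.

The estimator $Z_{j,n}$ uses at most $(2D)^j32^n$ evaluations. This follows by induction from $2|\sU||\sQ|\sum_{i=0}^n16^{n-i}32^i\le2D\cdot32^n$. Taking the least $n$ with $2^n\ge(7|\sU|)^L/a$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:pbvi}]
\emph{Step 1: error of one backup.} Define
\[
e_b(\omega)=\big|\hat V_b(\omega)-\sE_L[W_b(\omega,\cdot)\hat V_{b+1}]\big| .
\]
Fix $\omega$. The function $\hat V_{b+1}$, defined on all records, depends only on the random numbers of later blocks. Condition on these and on $\hat z_b(\omega)$. Then \eqref{eq:F} is a fixed function, so Lemma~\ref{lem:mlmc} estimates $\sE_L[\E_\zeta F_{b,\omega}]$ with mean error at most $\bar Ha$.

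By \eqref{eq:W}, the target $\sE_L[W_b(\omega,\cdot)\hat V_{b+1}]$ lies in $[0,1]$, so clipping does not increase the error. The target differs from $\sE_L[\E_\zeta F_{b,\omega}]$ by at most $|\hat z_b(\omega)-z_b(\omega)|/\theta$, whose mean is at most $\lambda^ka/\theta\le\bar Ha$. If $b\ge1$ and $\omega$ is not regular, then $e_b(\omega)=0$. Hence $\E e_b(\omega)\le2\bar Ha$ for every $\omega$.

Let $\bar e_b=\bar H\sum\E_\xi e_b(\omega)$, where the sum runs over all strings of $L$ inputs and modes, and $\E_\xi$ integrates the $L$ innovations. Fubini's theorem gives
\begin{equation}\label{eq:ebar}
\E\bar e_b\le2\bar H^2D^La=\delta .
\end{equation}
For a nonnegative function $E$ of records and $b\ge1$, put
\[
|E|_b=\sup_\omega\sE_L[W_{b-1}(\omega,\cdot)E].
\]
At $b=0$ all our functions are constant, and we put $|E|_0=E$. These functionals are monotone and subadditive, and $|1|_b\le1$ by \eqref{eq:W}. Under any policy, the reference law of a record has density at most one relative to counting measure on inputs and modes times Gaussian measure on innovations. Therefore $|e_b|_b\le\bar e_b$.

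\emph{Step 2: the value.} Let $V_b^\circ(\omega)=V_{bL}(\sigma_b(\omega))$ for $b<B$, and $V_B^\circ\equiv1$. Lemma~\ref{lem:dp}(c), homogeneity, \eqref{eq:lip} and Theorem~\ref{thm:restart} give
\[
\big|V_b^\circ(\omega)-\sE_L[W_b(\omega,\cdot)V_{b+1}^\circ]\big|\le4\delta .
\]
For $b=B-1$ the left side is zero, since $BL>N$. Thus $E_b=|\hat V_b-V_b^\circ|$ satisfies $E_b(\omega)\le e_b(\omega)+4\delta+|E_{b+1}|_{b+1}$, and so $|E_b|_b\le\bar e_b+4\delta+|E_{b+1}|_{b+1}$. Summing over $b$,
\begin{equation}\label{eq:Delta}
|\hat V_0-\ps^*|\le\Delta:=\sum_{b=0}^{B-1}(\bar e_b+5\delta).
\end{equation}
By \eqref{eq:ebar}, $\E\Delta\le6(N+1)\delta$.

\emph{Step 3: the policy.} Fix the stored random numbers. From time $bL$ on, $\hat\pi$ depends on the earlier past only through the record $\omega$ that it holds. Let $\alpha_{b,\omega}$ be the $\alpha$-function of this continuation, evaluated at the current mode. Put $J_b(\omega)=\langle\alpha_{b,\omega},\sigma_b(\omega)\rangle$ for $b<B$, and $J_B\equiv1$. Then $J_0=\ps(\hat\pi)$.

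During block $b$, the policy computes innovations from the Gaussian of $\sigma_b(\omega)$. Lemma~\ref{lem:dp}(b) therefore applies, and with Theorem~\ref{thm:restart} it gives
\[
J_b(\omega)=\Eb^{\hat\pi}\langle\alpha_{b+1,\omega'},\Phi_{\omega'}\sigma_b(\omega)\rangle\ge\Eb^{\hat\pi}[W_b(\omega,\cdot)J_{b+1}]-4\delta .
\]
Here $\alpha_{B,\omega'}\equiv1$. By homogeneity, the inputs chosen in this block would not change if $\hat z_b$ were replaced by $z_b$ in \eqref{eq:F}. By Lemma~\ref{lem:mlmc}, each choice therefore loses at most $2\bar Ha$ in expectation against the corresponding maximum in $\sE_L[W_b(\omega,\cdot)\hat V_{b+1}]$. Summing these losses over $L$ steps, and using $2L\bar Ha\le\delta$,
\[
\Eb^{\hat\pi}[W_b(\omega,\cdot)\hat V_{b+1}]\ge\sE_L[W_b(\omega,\cdot)\hat V_{b+1}]-\delta\ge\hat V_b(\omega)-e_b(\omega)-\delta .
\]
Thus $E_b'=(\hat V_b-J_b)^+$ satisfies $E_b'(\omega)\le e_b(\omega)+5\delta+|E_{b+1}'|_{b+1}$. As in Step 2, $\ps(\hat\pi)\ge\hat V_0-\Delta$. With \eqref{eq:Delta}, this gives $\ps^*-\ps(\hat\pi)\le2\Delta$.

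\emph{Step 4: cost.} By \eqref{eq:L}, $1/a\le D^{cL}$. Each list $\Omega_b$ therefore has at most $D^{cL}$ entries, and one backup takes at most $m^3D^{cL}$ operations. The tables require at most $BD^{cL}$ backups. One step of the policy requires at most $D^{cL}$ backups and evaluations of $Y_b$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take $\delta=\epsilon/(72(N+1))$. By Theorem~\ref{thm:pbvi} and Markov's inequality, one run produces a policy within $\epsilon/3$ of optimal with probability at least $1/2$. Make $\lceil\log_2(2/\beta)\rceil$ independent runs. With probability at least $1-\beta/2$, one of them produces such a policy.

Simulate each policy on \eqref{eq:system} a total of $\lceil c\epsilon^{-2}\log(2/\beta)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\beta/2$, all the empirical safety probabilities are accurate to within $\epsilon/3$. Return the policy $\hat\pi$ with the largest empirical value $\tilde p$, together with $\hat p=\tilde p-\epsilon/3$. When both events occur,
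\[
\hat p\le\ps(\hat\pi)\le\ps^*\le\tilde p+2\epsilon/3=\hat p+\epsilon .
\]
The operation counts follow from Theorem~\ref{thm:pbvi} and \eqref{eq:L}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:ext}]
(a) Add an absorbing mode $q_*$, with $A$, $g$ and $C$ equal to zero, which is entered whenever the current state lies in the target. Assumption~\ref{ass:stable} is preserved, because this mode resets $\Pi_n$ to $I\preceq\Pi_1$. For $n\le N$, add the target and $\RR^m\times\{q_*\}$ to the safe set. Let $K_{N+1}=\RR^m\times\{q_*\}$. Safety up to time $N+1$ is then the reach-avoid event.

Inputs applied after the target is reached do not affect this event. A policy for the enlarged system therefore gives a policy for the original one with the same success probability, by acting as if $q_*$ had not been entered. Conversely, any original policy can be extended arbitrarily to $q_*$.

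(b) The fully observed value function is $\mathbf 1_{K_n}(s)\max_uQ_n(s,u)$, where $Q_n$ is the expected value at the next step \cite{Abate08}. Convolution with $\sN(0,I)$ turns a function with values in $[0,1]$ into a $1$-Lipschitz function. By \eqref{eq:products} and the hypothesis on $T$, $Q_n$ is $(R+\sqrt\kappa)$-Lipschitz in $x$.

Introduce the sensor $C=R'I$, with $R'=4N(R+\sqrt\kappa)\sqrt m/\epsilon$. Consider the policy that maximizes $Q_0$ at $\mu_0$, and $Q_n$ at $y_n/R'$ for $n\ge1$. Its expected loss is at most $2(R+\sqrt\kappa)\sqrt m/R'$ per step, and at most $\epsilon/2$ in total. Apply Theorem~\ref{thm:main} to this sensor with accuracy $\epsilon/2$. A controller that sees $x_n$ can simulate the sensor, so the resulting policy solves the fully observed problem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:oracle}]
Let $e_1,\dots,e_m$ be the standard basis. Set $Ae_j=re_{j+1}$ for $j<m$ and $Ae_m=0$. Let $g(u)=(Ru/M)e_1$ for $u\in\{1,\dots,M\}$, and take $C=0$, $\mu_0=0$ and $P_0=I$. Assumption~\ref{ass:stable} holds because $\|A\|\le r$.

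Under a fixed input string, coordinate $j$ of $x_N$ has mean $r^{j-1}Ru_{N-j}/M$ and variance at most $\kappa$. Since $r\ge e^{-1/\kappa}$, we have $r^N\ge R^{-1/2}$. The $M^N$ open cubes of side $\sqrt R/M$ centered at the possible mean vectors are therefore disjoint. By Chebyshev's inequality, $x_N$ misses the cube of its input string with probability at most
\[
4N\kappa M^2/R\le2\kappa^2M^2/\sqrt R\le1/4 .
\]
Let $K_n=\RR^m$ for $n<N$. Then $\ps^*\ge3/4$ if $K_N$ is one of the cubes, and $\ps^*=0$ if $K_N$ is empty.

Run an algorithm that makes at most $J$ tests on the empty instance. Each test lies in at most one cube, so some cube is tested with probability at most $J/M^N$. With the same random numbers, the runs on that cube and on the empty set agree unless the cube is tested. Correctness on both instances forces $J/M^N\ge1/2$. Hence $J\ge M^{N-1}\ge R^{(\kappa/4)\log M}$, since $\frac\kappa4\log R\ge2$.
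\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:hidden}]
We reduce from maximum cut \cite{Garey76}. As in the classical hardness proofs for POMDPs \cite{Papadimitriou87}, the policy is tested on a hidden random constraint. Take a graph on vertices $1,\dots,n_G$ with at least one edge, and replace each edge by two opposite arcs. A coloring by $\pm1$ \emph{satisfies} an arc if its tail has color $+1$ and its head has color $-1$. The largest number of satisfied arcs equals the maximum cut, which we denote by $\mathrm{OPT}$. Label the arcs by distinct strings in $\{\pm1\}^s$, with $s$ as small as possible.

Let the modes be independent uniform signs, and write $u_n=(e_n,c_n)\in\{\pm1\}^2$. The state consists of three registers with cells $0,\dots,s+1$. In both modes, $A$ moves the content of each cell to the next one and multiplies it by $1/2$, discarding the last cell. The vector $g(q_{n+1},u_n)$ places $Mq_{n+1}$, $Me_n$ and $Mc_n$ in cell $0$ of the three registers, respectively. Take $\mu_0=0$ and $P_0=I$, so that $\kappa=2$ is valid. Let $N=s+n_G+1$. The row vector $C(q)$ reads cell $s$ of the first register and multiplies it by $q$. Thus
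\[
y_n=\mathbf 1\{n>s\}\,M2^{-s}q_nq_{n-s}+q_n\nu_n+w_n,
\]
where $\nu_n$ is the noise accumulated in that cell.

The variables $\nu_n$ involve disjoint sets of noise coordinates, so they are independent centered Gaussians. By symmetry, the sequence $(q_n\nu_n+w_n)$ is independent of the modes. The products $(q_nq_{n-s})_{n>s}$ are jointly independent of $(q_1,\dots,q_s)$. Hence the whole output sequence, and with it the whole input sequence, is independent of $(q_1,\dots,q_s)$. Put $b_n=e_nq_n$. Under every policy, $(b_1,\dots,b_s)$ is uniform and independent of the inputs.

By Chebyshev's inequality, a polynomially large integer $M$ ensures the following with probability at least $1-2^{-s}/8$. Up to time $N$, every cell holding a shifted bit has the sign of that bit, and $y_n$ has the sign of $q_nq_{n-s}$ for $n>s$. On this event, for $s<n\le s+n_G$, the signs of $x_{n+1}$ determine $b_{n-s},\dots,b_n$ and $c_n$. For these $n$, define $K_{n+1}$ by three conditions on the decoded bits:
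\begin{enumerate}
\item $b_n=b_{n-s}$.
\item The bits $b_{n-s+1},\dots,b_n$, placed in positions $1,\dots,s$ according to their indices modulo $s$, label an arc.
\item If vertex $n-s$ is the tail of this arc then $c_n=+1$, and if it is the head then $c_n=-1$.
\end{enumerate}
All earlier safe sets are the whole space.

If decoding is correct and the system is safe, then $(b_1,\dots,b_s)$ labels an arc satisfied by the coloring $i\mapsto c_{s+i}$. By independence, the latter event has probability at most $2^{-s}\mathrm{OPT}$. Conversely, a policy can play an optimal coloring, with $e_n=1$ for $n\le s$ and $e_n=e_{n-s}\operatorname{sign}(y_n)$ afterwards. When decoding is correct, this policy meets the first condition, and it is safe whenever $(b_1,\dots,b_s)$ labels a satisfied arc. Therefore
\[
|\ps^*-2^{-s}\mathrm{OPT}|\le2^{-s}/8 ,
\]
and an estimate of $\ps^*$ within $\epsilon=2^{-s}/4$ determines $\mathrm{OPT}$.
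\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Abate08}
A.~Abate, M.~Prandini, J.~Lygeros, and S.~Sastry, ``Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems,'' \emph{Automatica}, vol.~44, no.~11, pp.~2724--2734, 2008.

\bibitem{Abate10}
A.~Abate, J.-P. Katoen, J.~Lygeros, and M.~Prandini, ``Approximate model checking of stochastic hybrid systems,'' \emph{European Journal of Control}, vol.~16, no.~6, pp.~624--641, 2010.

\bibitem{Ding13}
J.~Ding, A.~Abate, and C.~Tomlin, ``Optimal control of partially observable discrete time stochastic hybrid systems for safety specifications,'' in \emph{American Control Conference}, 2013, pp.~6231--6236.

\bibitem{Lesser14}
K.~Lesser and M.~Oishi, ``Reachability for partially observable discrete time stochastic hybrid systems,'' \emph{Automatica}, vol.~50, no.~8, pp.~1989--1998, 2014.

\bibitem{Lesser17}
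K.~Lesser and M.~Oishi, ``Approximate safety verification and control of partially observable stochastic hybrid systems,'' arXiv:1410.8054, 2014.

\bibitem{Pineau06}
J.~Pineau, G.~Gordon, and S.~Thrun, ``Anytime point-based approximations for large POMDPs,'' \emph{Journal of Artificial Intelligence Research}, vol.~27, pp.~335--380, 2006.

\bibitem{Lavaei22}
A.~Lavaei, S.~Soudjani, A.~Abate, and M.~Zamani, ``Automated verification and synthesis of stochastic hybrid systems: A survey,'' \emph{Automatica}, vol.~146, 2022.

\bibitem{Zhao26}
J.~Zhao, Z.~Cai, and X.~Yin, ``Output-feedback safe control of discrete-time stochastic systems with chance constraints,'' arXiv:2604.12956, 2026.

\bibitem{Rust97}
J.~Rust, ``Using randomization to break the curse of dimensionality,'' \emph{Econometrica}, vol.~65, no.~3, pp.~487--516, 1997.

\bibitem{Bray22}
R.~L. Bray, ``A comment on `Using randomization to break the curse of dimensionality','' \emph{Econometrica}, vol.~90, no.~4, 2022.

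\bibitem{Belomestny24}
D.~Belomestny, J.~Schoenmakers, and V.~Zorina, ``Weighted mesh algorithms for general Markov decision processes: Convergence and tractability,'' arXiv:2407.00388, 2024.

\bibitem{Kearns02}
M.~Kearns, Y.~Mansour, and A.~Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Machine Learning}, vol.~49, pp.~193--208, 2002.

\bibitem{Beck20}
C.~Beck, A.~Jentzen, and T.~Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations,'' arXiv:2009.13989, 2020.

\bibitem{Syed23}
Y.~Syed and G.~Wang, ``Optimal randomized multilevel Monte Carlo for repeatedly nested expectations,'' in \emph{International Conference on Machine Learning}, 2023.

\bibitem{Beck23}
C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' arXiv:2303.03390, 2023.

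\bibitem{Kara22}
A.~D. Kara and S.~Y\"uksel, ``Near optimality of finite memory feedback policies in partially observed Markov decision processes,'' \emph{Journal of Machine Learning Research}, vol.~23, 2022.

\bibitem{Golowich22}
N.~Golowich, A.~Moitra, and D.~Rohatgi, ``Planning in observable POMDPs in quasipolynomial time,'' arXiv:2201.04735, 2022.

\bibitem{Dobson26}
O.~Dobson, V.~Jog, and C.~H.~M. Shiu, ``Quasipolynomial-time planning for decodable POMDPs,'' arXiv:2611.09778, 2026.

\bibitem{Whiteley17}
N.~Whiteley, ``Dimension-free Wasserstein contraction of nonlinear filters,'' arXiv:1708.01582, 2017.

\bibitem{Nelson73}
E.~Nelson, ``The free Markoff field,'' \emph{Journal of Functional Analysis}, vol.~12, pp.~211--227, 1973.

\bibitem{Borell82}
C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Mathematische Zeitschrift}, vol.~180, pp.~225--234, 1982.

\bibitem{Hairer11}
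M.~Hairer and J.~C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011, pp.~109--117.

\bibitem{Atar97}
R.~Atar and O.~Zeitouni, ``Lyapunov exponents for finite state nonlinear filtering,'' \emph{SIAM Journal on Control and Optimization}, vol.~35, no.~1, pp.~36--55, 1997.

\bibitem{Zamani14}
M.~Zamani, I.~Tkachev, and A.~Abate, ``Bisimilar symbolic models for stochastic control systems without state-space discretization,'' in \emph{Hybrid Systems: Computation and Control}, 2014, pp.~41--50.

\bibitem{Elliott95}
R.~J. Elliott, L.~Aggoun, and J.~B. Moore, \emph{Hidden Markov Models: Estimation and Control}. Springer, 1995.

\bibitem{Giles08}
M.~B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Operations Research}, vol.~56, no.~3, pp.~607--617, 2008.

\bibitem{Garey76}
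M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoretical Computer Science}, vol.~1, no.~3, pp.~237--267, 1976.

\bibitem{Papadimitriou87}
C.~H. Papadimitriou and J.~N. Tsitsiklis, ``The complexity of Markov decision processes,'' \emph{Mathematics of Operations Research}, vol.~12, no.~3, pp.~441--450, 1987.

\end{thebibliography}

\end{document}
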